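# Slower Cooling Is Not Safer: Convergent Schedules for the Langevin Algorithm on Landscapes without Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Langevin annealing algorithm is studied for smooth functions on a torus of dimension $d\ge2$ whose local minima are all global. On such functions annealing of jump type converges for every schedule tending to zero. For the Langevin algorithm with temperature $(1+t)^{-\gamma}$, it is shown that every $\gamma<2/(d+1)$ is convergent, but that between $2/(d+1)$ and $1$ there need be no threshold at all. The sets of nonconvergent exponents which occur in this open interval are exactly its $F_\sigma$ subsets, even if gradient descent is required to succeed from almost every starting point. A trigonometric polynomial in two variables is also given for which $\gamma=1/2$ and $\gamma=2$ are convergent and $\gamma=1$ is not.

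Key Words: Simulated Annealing, Langevin Diffusion, Cooling Schedules, Entropic Traps.

## 1 Introduction

Since the work of Kirkpatrick et al. [1], the theory of simulated annealing has been built around one rule: the algorithm succeeds if the temperature is lowered slowly enough. On a finite set the rule is exact. Hajek [2] proved that a nonincreasing schedule $T(t)\to0$ is convergent if and only if $\int^\infty e^{-d^*/T(t)}dt=\infty$, where $d^*$ is the largest depth of a nonglobal local minimum. In particular, slowing down a convergent schedule never destroys convergence. For the Langevin algorithm

$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2T(t)}\,dB_t \tag{1}$$

logarithmic schedules have been analysed by Geman and Hwang [3], Chiang et al. [4] and Holley et al. [5], and there is again a threshold set by the barriers of $V$. More recent results are due to Fournier and Tardif [6] and, for degenerate minima, to Wang and Zhu [7].

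Piccioni [8] stressed that the class of convergent schedules for (1) depends on prior knowledge of $V$, whereas for the Metropolis process with uniform proposals it contains every schedule tending to zero (see also Bélisle [9]). He related the latter fact to the convergence of that process at zero temperature. This suggests two questions about the diffusion. If its zero temperature version, gradient descent, succeeds from almost every point, does every schedule succeed? If not, which classes of convergent schedules can occur?

We consider smooth functions on a torus of dimension $d\ge2$ whose local minima are all global, and the schedules $T(t)=(1+t)^{-\gamma}$. Every $\gamma<2/(d+1)$ is convergent. This follows from an integral test valid for all smooth functions (Theorem 1).

The main result is that inside the interval $(2/(d+1),1)$ the possible sets of nonconvergent exponents are exactly the $F_\sigma$ sets, that is, the countable unions of closed sets (Theorem 2). Each of them occurs for a function on which gradient descent succeeds almost everywhere and every $\gamma>1$ is convergent. For instance, there is such a function for which an exponent in that interval works if and only if it is irrational. When the prescribed set is compact, the probability of failure on it can be made arbitrarily close to one. We do not decide the two endpoints, and we claim no classification above $1$. Theorem 3 shows that the loss of monotonicity already occurs for trigonometric polynomials.

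The closest earlier results mostly point the other way. Vanishing noise is known to prevent convergence to linearly unstable critical points (Pemantle [10], Raimond and Tarrès [11]). Here it causes convergence to degenerate critical points which gradient descent avoids. Fournier et al. [12] showed that a warmer schedule can fail on $\mathbb R^d$ by escaping to infinity, which is impossible on a compact space. Our construction combines the entropy barriers of Zwanzig [13] with Gibbs weights that oscillate with the temperature, as in van Enter and Ruszel [14]. The proof of Theorem 1 uses a path argument in the spirit of [5] and Yomdin's method of polynomial approximation [15].

## 2 Dissipation Analysis of the Langevin Algorithm

Let $K=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to one. Let $V\in C^\infty(K)$ have minimum value zero, attained on the set $\Lambda$. The depth $d^*$ is the infimum of the numbers $l\ge0$ such that every $z$ can be joined to $\Lambda$ by a path in $\{V\le V(z)+l\}$. If all local minima are global then $d^*=0$, because every component of an open sublevel set contains a local minimum.

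A schedule is a smooth nonincreasing map $T:[0,\infty)\to(0,1]$ tending to zero. It is *convergent* if $V(X_t)\to0$ in probability. For $t>0$ the law of $X_t$ has a smooth positive density $p=p_t$, so convergence does not depend on the initial law. We write $L_\tau=\tau\Delta-\nabla V\cdot\nabla$ and $Z_t=\int_0^t\sqrt{2T}\,dB$, and set

$$\mu=V+T\log p,\qquad \Phi(t)=\int_K\mu\,p,\qquad D(t)=\int_K|\nabla\mu|^2p .$$

The forward equation is $\partial_tp=\operatorname{div}(p\nabla\mu)$. Part (a) below is the familiar decrease of free energy (compare [6, Lemma 5]). Part (c) localizes it in the values of $\mu$.

**LEMMA 1.** (a) $EV(X_t)\le\Phi(t)$ and $\Phi'\le-D$.

(b) For $q=1+1/d$, and $C$ depending only on $d$ and on a bound for $|\nabla V|$,

$$\int_K p^q\le C\Big(\frac{1+D}{T^2}\Big)^q,\qquad \int_K p\log p\le C\log\frac{2+D}{T}. \tag{2}$$

(c) For every bounded interval $I$,

$$\int_1^\infty\int_{\{\mu\in I\}}|\nabla\mu|^2p\ dt\le2|I|. \tag{3}$$

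*Proof.* For $\Psi$ smooth and nondecreasing put $G(t)=\int_K\int_1^p\Psi(V+T\log s)\,ds$. Then

$$G'=-\int_K\Psi'(\mu)|\nabla\mu|^2p+T'\int_K\int_1^p\Psi'(V+T\log s)\log s\,ds .$$

The last term is nonpositive, since its inner integral is nonnegative whether $p\ge1$ or $p<1$. The choice $\Psi(s)=s$ gives $G=\Phi-\int V$, and (a) follows because $\int p\log p\ge0$. If $0\le\Psi\le A$ then $|G|\le A$. Letting $\Psi'$ decrease to the indicator of the closure of $I$ gives (c).

Finally, $4T^2\int|\nabla\sqrt p|^2\le2D+2\|\nabla V\|_\infty^2$. Sobolev's inequality gives the first bound in (2), and Jensen's inequality then gives the second. □

In particular $\int_1^\infty D<\infty$, and $T$ is convergent if and only if $\Phi(t)\to0$. For this it is enough that

$$EV(X_{t_n})\to0\quad\text{along some }t_n\to\infty\text{ with }D(t_n)\le1. \tag{4}$$

We shall use one fact from real algebraic geometry [15, Chapter 4]. If $P$ is a polynomial of degree at most $n$ and $Q$ is a closed cube of side at most one, then $\{z\in Q:P(z)\le0\}$ has at most $C(n,d)$ components, and any two points of a component are joined inside it by a path of length at most $C(n,d)$.

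**THEOREM 1.** Let $V\in C^\infty(K)$ have depth $d^*$. A schedule $T$ is convergent if

$$\int_0^\infty T(t)^a\,e^{-d^*/T(t)}\,dt=\infty\quad\text{for some }a>\frac{d+1}2 .$$

*Proof.* Fix $\delta>0$ and call $t\ge1$ bad if $D(t)\le1$ and $P(V(X_t)>\delta)>\delta$. For small $\tau$, let $\mathcal B_\tau$ be the set of bad times with $\tau/2<T(t)\le\tau$. Write $A\lesssim B$ if $A\le C_\iota\tau^{-\iota}B$ for every $\iota>0$. We shall prove

$$\int_{\mathcal B_\tau}e^{-d^*/T(t)}dt\lesssim\tau^{-(d+1)/2}. \tag{5}$$

Summing over dyadic $\tau$ shows that the bad times have finite measure for $T^ae^{-d^*/T}dt$. So do the times $t\ge1$ with $D>1$. The total measure is infinite and $\delta$ is arbitrary, so (4) follows.

*Step 1: short paths of descent.* Put $\eta=\tau\log^2(1/\tau)$ and $E_j=\{(j-1)\tau<V\le j\tau\}$, where $j$ runs over the integers with $j\tau>\delta$ and $E_j\neq\emptyset$. Define

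$$s_j=\min\{|\nabla V(z)|:|V(z)-j\tau|\le\eta\},\qquad \ell_j=\min(1,\eta/s_j).$$

For any fixed $n$, divide $K$ into $O(\tau^{-d/n})$ cubes, on each of which a Taylor polynomial $P$ of degree $n$ satisfies $|V-P|+|\nabla V-\nabla P|\le\tau/2$.

Let $s\ge\eta$. The components of the sets $\{|\nabla P|^2\le(s+\tau)^2\}$ in these cubes cover $\{|\nabla V|\le s\}$, and $V$ varies by $O(s)$ on each of them. Since $n$ is arbitrary, the number of $j$ with $s_j\le s$ is $\lesssim s/\tau$. Summation over dyadic $s$ gives

$$\sum_j\ell_j\lesssim1. \tag{6}$$

Fix $j$ and put $v=j\tau$, $v'=v+d^*+2\tau$ and $\Omega=\{V\le v'\}$. We claim that every $z\in E_j$ is joined to $\{V\le v-\eta\}$ by a path in $\Omega$ of length $\lesssim\ell_j$. If $\ell_j<1$, follow the gradient line. Otherwise take a path from $z$ to $\Lambda$ in $\{V\le v'-\tau\}$. It is covered by components of the sets $\{P\le v'-\tau/2\}$, which lie in $\Omega$. A chain of distinct such components yields a path of length $O(\tau^{-d/n})$, and the claim follows.

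*Step 2: a Poincaré inequality.* Let $\rho=\sqrt\tau$ and let $M$ bound the Hessian of $V$. For $z\in\Omega$ define the convex sets

$$C_z=\{z+u:|u|<4\rho,\ V(z)+\nabla V(z)\cdot u\le v'+9M\tau\},$$
$$H_z=\{z+u:|u|<\rho,\ \nabla V(z)\cdot u\le0\}.$$

Taylor's formula gives $V\le v'+17M\tau$ on $C_z$ and $V\le V(z)+M\tau$ on $H_z$. It also shows that $C_z$ contains $\{V\le v'+M\tau\}\cap B(z,4\rho)$. Hence $C_z\supset H_{z'}$ whenever $z'\in\Omega$ and $|z'-z|\le3\rho$. By the Poincaré inequality on convex sets, the averages of a Lipschitz function $g$ over $C_z$ and $H_{z'}$ then have squared difference at most $C\rho^{2-d}\int_{C_z}|\nabla g|^2$.

Take a maximal $\rho$-separated subset of $\Omega$. By Step 1, each of its points $z_0$ within $\rho$ of $E_j$ begins a chain of at most $N\lesssim1+\ell_j/\rho$ distinct such points $z_i$, with steps at most $3\rho$, which ends within $\rho$ of a point $z^*$ where $V\le v-\eta$. Therefore

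$$\int_{C_{z_0}}g^2\le CN\rho^2\sum_i\int_{C_{z_i}}|\nabla g|^2+C\int_{H_{z^*}}g^2 .$$

The sets $C_{z_0}$ cover $E_j$. Each point is used by at most $CN^d$ chains, and the sets $C_{z_i}$ have bounded overlap. Since $c\tau\le\ell_j\le1$, we have $N^{d+1}\rho^2\lesssim\rho^{1-d}\ell_j$. Summing,

$$\int_{E_j}g^2\lesssim\rho^{1-d}\ell_j\int_{\{V\le v+d^*+C\tau\}}|\nabla g|^2+\rho^{-d}\int_{\{V\le v-\eta+C\tau\}}g^2. \tag{7}$$

*Step 3: conclusion.* Let $t\in\mathcal B_\tau$ and $\theta=\sqrt\delta/(4e)$. Apply (7) to

$$g_j=\big(\min(e^{(\mu-v)/2T},\tau^{-d-2})-\theta\big)^+,$$

noting that $e^{(\mu-v)/T}=pe^{(V-v)/T}$. On $E_j$ we have $g_j^2\ge p/(4e^2)$ wherever $\delta/4\le p\le\tau^{-2d-4}$. By (2), the points where $p$ violates these bounds carry probability at most $\delta/2$ for small $\tau$. So $\sum_j\int_{E_j}g_j^2\ge\delta/(8e^2)$.

The last integral in (7) is at most $Ce^{-\eta/\tau}$, which is smaller than any power of $\tau$. Moreover

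$$|\nabla g_j|^2\le\tau^{-2}e^{(V-v)/T}|\nabla\mu|^2p\,1_{\{|\mu-v|\le\eta\}}.$$

It follows that

$$e^{-d^*/T(t)}\lesssim\tau^{-(d+3)/2}\sum_j\ell_j\int_{\{|\mu-j\tau|\le\eta\}}|\nabla\mu|^2p .$$

Integrating over $\mathcal B_\tau$ and using (3) and (6) gives (5). □

Neither nondegeneracy of $V$ nor a bound on $T'$ is required. By comparison, the general spectral gap bound of [5] carries the power $\tau^{5d-1}$ in our time scale. Theorems 2 and 3 will show that $(d+1)/2$ cannot be lowered when $d\ge2$.

## 3 Sorting Schedules with an Entropic Gate

From now on $d\ge2$ and $T(t)=(1+t)^{-\gamma}$. Points of $K$ are written $(x,y)$ with $x,y_1,\dots,y_{d-1}\in[-\pi,\pi]$, and

$$\zeta(y)=\sum_i2(1-\cos y_i),\qquad c_*=\frac{d-1}2,\qquad\gamma_*=\frac2{d+1}.$$

Thus $|\nabla\zeta|^2\le4\zeta$ and $\Delta\zeta=4c_*-\zeta$. We use potentials of the form

$$\phi(x)+\kappa(x)\zeta(y),\qquad\phi,\kappa\text{ smooth and even},\quad\kappa\ge0. \tag{8}$$

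For all of them

$$E[\kappa\zeta(X_t)]\le D/T+4dT. \tag{9}$$

To see this, put $a=\kappa/T$, $w=a(1-\cos y_i)$, $k=1+\cos y_i$ and $\psi=w\sin y_i$. Completing the square and integrating by parts,

$$T^{-2}\int(\partial_{y_i}\mu)^2p\ge\int(4a\psi\sin y_i-2\partial_{y_i}\psi-\psi^2)\,p .$$

The last bracket is at least $2w^2k-4wk+2w\ge2w-4$. Summing over $i$ gives (9).

The idea of the construction is as follows. Where $\kappa=\varepsilon$ is much larger than the temperature $\tau$, the process is confined to a tube of cross section $(\tau/\varepsilon)^{c_*}$. Two flat regions joined by this tube exchange mass at a rate of about $\tau(\tau/\varepsilon)^{c_*}$. The exchange stops when this rate falls below $1/t$, which happens at the temperature $\varepsilon^{b(\gamma)}$, where

$$b(\gamma)=\frac{c_*}{1+c_*-1/\gamma}. \tag{10}$$

The map $b$ is a decreasing bijection from $(\gamma_*,1)$ onto $(1,\infty)$. So each exponent freezes the Gibbs weights of the two regions at its own temperature, and these weights can be prescribed. The next two lemmas make this precise.

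A *profile of radius* $r<\pi$ is an even function $h:[-\pi,\pi]\to[1,\infty]$ with the following properties on $[0,\pi]$, for some $0<r'<r/3$ and $2r/3<r''<r$:

- $h$ is smooth on $(r',r'')$ and infinite elsewhere;
- $h=1$ on the *neck* $[r/3,2r/3]$;
- $h'<0$ on the *inner flank* $(r',r/3)$ and $h'>0$ on the *outer flank* $(2r/3,r'')$;
- $h=1/(x-r')$ near $r'$ and $h=1/(r''-x)$ near $r''$.

The *gate* $\varepsilon^h$ is smooth and tends to zero in $C^\infty$ as $\varepsilon\to0$. For $b>1$, let $u(b)$ and $v(b)$ be the lengths of the parts of $[0,r/3]$ and of $[2r/3,r]$ on which $h>b$. Both are continuous, positive and decreasing. For small $\sigma>0$ put $b^\pm=b(\gamma)\pm\sigma$, define $t^\pm$ by $T(t^\pm)=\varepsilon^{b^\pm}$, and let

$$A^{\rm in}=\{|x|<r/3,\ h>b^+\},\qquad A^{\rm out}=\{2r/3<|x|\le r,\ h>b^+\}.$$

**LEMMA 2.** Let $h$ be a profile of radius $r$. Let $\kappa_0$ be smooth, even, nondecreasing on $[0,\pi]$ and zero exactly on $[-r,r]$. Fix a compact set $\Gamma\subset(\gamma_*,1)$, a time $s$ and $\delta>0$. There is $\sigma>0$ such that, for all small $\varepsilon$ and all $\gamma\in\Gamma$, the process with potential $U=(\kappa_0+\varepsilon^h)\zeta$, started anywhere at any time up to $s$, satisfies

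$$P(X_{t^+}\in A^{\rm in})\ge\frac u{u+v}-\delta,\qquad P(X_{t^+}\in A^{\rm out})\ge\frac v{u+v}-\delta,$$

where $u$ and $v$ are evaluated at $b(\gamma)$.

*Proof.* All constants are uniform in $\varepsilon$, $\gamma$ and the start. Let $\omega=e^{-U/\tau}$, $\alpha(\tau)=\int\omega$ and $\pi^\tau=\omega/\alpha(\tau)$. We first show that for $\tau\le\varepsilon$

$$\operatorname{Var}_{\pi^\tau}g\le C(\varepsilon/\tau)^{c_*}\int|\nabla g|^2\pi^\tau. \tag{11}$$

If a weight $w$ on $[-\pi,\pi]$ is nonincreasing in the distance from $0$, then Cauchy–Schwarz gives $\int(g-g(0))^2w\le\pi^2\int g'^2w$. By tensorization, the conditional laws $\nu_x$ of $y$ given $x$ under $\pi^\tau$ have Poincaré constants at most $\pi^2$.

Let $\nu=\alpha_0^{-1}e^{-\varepsilon\zeta/\tau}dy$ be a probability, so that $\alpha_0\ge c(\tau/\varepsilon)^{c_*}$, and put $G(x)=\int g(x,\cdot)\,d\nu$. For $|x|\le r$ we have $\nu\le\alpha_0^{-1}\omega\,dy\le\alpha_0^{-1}\nu_x$. Hence

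$$\int(g-G)^2d\nu_x\le(1+\alpha_0^{-1})\operatorname{Var}_{\nu_x}g,\qquad G'(x)^2\le\alpha_0^{-1}\int(\partial_xg)^2\omega\,dy .$$

These bounds give $\int_{|x|\le r}(g-G(0))^2\omega\le C\alpha_0^{-1}\int|\nabla g|^2\omega$. For $r''\le x'\le r\le x\le\pi$, the monotonicity of $\omega$ in $x$ gives

$$(g(x,y)-G(0))^2\omega(x,y)\le2(g(x',y)-G(0))^2+2\pi\int_{x'}^x(\partial_xg)^2\omega .$$

Average over $x'$, where $\omega=1$, and argue symmetrically for $x\le-r$. This proves (11).

Next, (2) and (9) give $\Phi\le CD/T+CT\log(2/T)$. Therefore

$$\Phi'\le-cT\Phi+CT^2\log(2/T).$$

The Gaussian upper bound for transition densities gives $\Phi(s+1)\le C$. Since $\max\Gamma<1$, integration over $[t/2,t]$ yields $\Phi(t)\le CT(t)\log t$ for large $t$.

Take $\sigma$ so small that $b^->1$ on $\Gamma$. As $\Phi\ge0$, there is $t\in[t^-,2t^-]$ with $D(t)\le CT(t)t^{-1}\log t$. Since $D=4T^2\int|\nabla\sqrt{p/\pi^T}|^2\pi^T$, inequality (11) gives at that time

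$$1-\Big(\int\sqrt{p\,\pi^T}\Big)^2\le C\,\frac{(\varepsilon/T)^{c_*}\log t}{tT}\le C\,\varepsilon^{\sigma(1+c_*-1/\gamma)}\log(1/\varepsilon).$$

Thus $\|p_t-\pi^{T(t)}\|_1\to0$ as $\varepsilon\to0$.

The forward equation contracts $L^1$. Also $\omega$ decreases in time because $U\ge0$, so that $\|\partial_t\pi^{T(t)}\|_1\le-2\,\partial_t\log\alpha(T(t))$. Duhamel's formula now gives

$$\|p_{t^+}-\pi^{T(t^+)}\|_1\le o(1)+2\log\frac{\alpha(\varepsilon^{b^-})}{\alpha(\varepsilon^{b^+})}.$$

At $\tau=\varepsilon^b$, the function $\omega$ converges in $L^1$ to the indicator of $\{|x|\le r,\ h>b\}$, locally uniformly in $b>1$. By continuity of $u$ and $v$, the lemma follows on taking first $\sigma$ and then $\varepsilon$ small. □

**LEMMA 3.** Fix a profile $h$, a compact set $\Gamma\subset(\gamma_*,1)$ and $\sigma,\delta>0$. For all small $\varepsilon$ the following holds for every $\gamma\in\Gamma$. Take any potential (8) with $\kappa=\varepsilon^h$ and $\phi'\kappa'\ge0$ on the inner flank. If the process starts in $A^{\rm in}$ at time $t^+$, then $|x_t|$ ever reaches the neck with probability at most $\delta$. The same holds for the outer flank and $A^{\rm out}$.

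*Proof.* Fix a small $\iota>0$ and work on the part of the flank where $h\ge1+\iota$, with $x$ oriented so that $\kappa$ increases. Put $\lambda=\log(1/\varepsilon)$ and $\ell=\kappa/\kappa'=1/(\lambda|h'|)$. Then $\ell,\ell',\ell''$ are $O(1/\lambda)$, and

$$\ell^{-2}\le C\lambda^2h^4\le C\kappa^{-\iota}. \tag{12}$$

Let $c=c_*-\iota$, choose $\theta$ with $c^2/(4c_*)<\theta<c/4$, and define

$$f=\kappa^c\,\Theta(w),\qquad w=\zeta/\ell^2,\qquad\Theta(w)=\tfrac12(1+e^{-2\theta w}).$$

Extend $f$ evenly, and smoothly by zero to the region on the same side of the neck where $h=\infty$. With errors uniform as $\varepsilon\to0$,

$$\partial_xf=\kappa^c\ell^{-1}(c\Theta+o(1))>0,$$
$$\Delta f\le\kappa^c\ell^{-2}\big(c^2\Theta+4c_*\Theta'+4w\Theta''+o(1)\big),$$
$$\nabla(\kappa\zeta)\cdot\nabla f\ge\kappa^{1+c}w\big(c\Theta-4|\Theta'|+o(1)\big).$$

The bracket in the second line is bounded, and it is negative for $w$ below some $w_0>0$. The bracket in the third line is at least some $c_1>0$, since $|\Theta'|\le\theta\Theta$. Also $\phi'\partial_xf\ge0$. Consequently

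$$L_\tau f\le\kappa^c\big(C\tau\ell^{-2}1_{\{w\ge w_0\}}-c_1\kappa w\big).$$

By (12), the right side can be positive only where $\kappa^{1+\iota}\le C\tau$. Hence $L_\tau f\le C\tau^{1+c'}$ with $c'=(c-\iota)/(1+\iota)$.

At the start $f\le\varepsilon^{cb^+}$, while $f\ge\frac12\varepsilon^{c(1+\iota)}$ where $h=1+\iota$. By optional stopping, the probability of reaching the neck is at most

$$C\varepsilon^{-c(1+\iota)}\Big(\varepsilon^{cb^+}+\varepsilon^{b^+(1+c'-1/\gamma)}\Big).$$

Uniformly on $\Gamma$ we have $b^+>1$ and $b^+(1+c_*-1/\gamma)>c_*$. If $\iota$ is small enough, the bound therefore tends to zero with $\varepsilon$. □

## 4 The Possible Classes of Convergent Schedules

Let $\mathcal N(V)$ be the set of $\gamma>0$ for which $(1+t)^{-\gamma}$ is not convergent. The following observation will deal with fast cooling.

**LEMMA 4.** Let $V$ be a smooth function of $(x,\zeta)$, nondecreasing in $\zeta$, and let $\gamma>1$. Almost surely, every limit point of $X_t$ is a critical point with $|y_i|<\pi$ for all $i$. The same holds for the gradient flow started with all $|y_i|<\pi$.

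*Proof.* Along the flow $|y_i|$ is nonincreasing, which settles that case. For the diffusion $\int T<\infty$, so $Z_t$ converges and the path is uniformly continuous. Itô's formula gives $\int|\nabla V(X_t)|^2dt<\infty$, hence $\nabla V(X_t)\to0$.

Let $a_t=\pi-|y_i(t)|$. By Tanaka's formula there is a martingale $M$, distributed as a coordinate of $Z$, such that $a-M$ is nondecreasing while $a<\pi$. If $\liminf a_t=0$, the convergence of $M$ forces $a_t\to0$, and then $M_t\ge M_\infty$ for all large $t$. This has probability zero, since $M_\infty-M_t$ is a Brownian motion evaluated at time $\int_t^\infty2T$. □

**THEOREM 2.** Let $d\ge2$ and $\gamma_*=2/(d+1)$.

(i) If $V\in C^\infty(K)$ and all its local minima are global, then $\mathcal N(V)$ is an $F_\sigma$ subset of $[\gamma_*,\infty)$.

(ii) For every $F_\sigma$ set $\Sigma\subset(\gamma_*,1)$ there is $V\in C^\infty(K)$ with a unique local minimum, which attracts the gradient flow from almost every point, such that

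$$\mathcal N(V)\setminus\{\gamma_*,1\}=\Sigma .$$

(iii) If $\Sigma$ is compact and $0<\delta<1$, then $V$ can be chosen so that, for every $\gamma\in\Sigma$ and every initial law, $V(X_t)$ tends to a positive limit with probability at least $1-\delta$.

*Proof.* Theorem 1 with $a=1/\gamma$ shows that every $\gamma<\gamma_*$ is convergent. Under the uniform initial law, $\Phi(t)$ depends continuously on $\gamma$. So the set of convergent exponents, $\bigcap_n\bigcup_t\{\gamma:\Phi(t)<1/n\}$, is a $G_\delta$. This proves (i). For the rest put $\delta_j=2^{-j}\delta/5$.

*Step 1: the profiles.* Write $\Sigma$ as an increasing union of compact sets $\Sigma_n$, all equal to $\Sigma$ if it is compact. Cover each open set $(\gamma_*,1)\setminus\Sigma_n$ by countably many nondegenerate compact intervals $R$. Enlarge them to open intervals $R'$, relatively compact in that open set. This can be done so that each point lies in only finitely many $R'$. Enumerate the pairs obtained for all $n$ as $(R_j,R'_j)$, $j\ge1$. Then

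- each $\gamma\in\Sigma$ lies in only finitely many $R'_j$;
- each $\gamma\in(\gamma_*,1)\setminus\Sigma$ lies in infinitely many $R_j$.

Take increasing compact intervals $\Gamma_j\supset R_j'\cup\Sigma_1$ which exhaust $(\gamma_*,1)$.

Let $r_1=3$. Choose successively a profile $h_j$ of radius $r_j$, and let $r_{j+1}$ be its inner endpoint $r'$. We require that, at $b(\gamma)$,

$$v\le\delta_ju\ \ \text{ for }\gamma\in\Gamma_j\setminus R_j',\qquad u\le\delta_jv\ \ \text{ for }\gamma\in R_j. \tag{13}$$

To arrange this, write $b_0=\min b(\Gamma_j)$, $b(R_j')=(b_1,b_4)$ and $b(R_j)=[b_2,b_3]$. Prescribe in turn

$$u(b_1)=r_j/6,\quad v(b_0)=\delta_ju(b_1),\quad v(b_3)=\tfrac12v(b_0),$$
$$u(b_2)=\delta_jv(b_3),\quad r'=\tfrac12u(b_2),\quad v(b_4)=\delta_jr',$$

and interpolate monotonically.

*Step 2: the potential.* Take $\kappa_0$ as in Lemma 2 for the radius $r_1$. Let $\phi_j$ be smooth and even, zero on $[0,r_j/2]$, with $\phi_j'<0$ on $(r_j/2,\pi)$. Up to an additive constant, $V$ will be the potential (8) with

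$$\phi=\sum_{j\ge1}\eta_j\phi_j,\qquad\kappa=\kappa_0+\sum_{j\ge1}\varepsilon_j^{h_j},\qquad\eta_j,\varepsilon_j>0 .$$

The gates have disjoint supports. Let $W_j$ be the partial sum containing $\kappa_0$, the gates up to $j$ and the slopes up to $j-1$.

Put $U_1=W_1$. For $j\ge2$ put $U_j=(\tilde\kappa_{j-1}+\varepsilon_j^{h_j})\zeta$, where $\tilde\kappa_{j-1}$ equals gate $j-1$ on $|x|\le r_{j-1}/2$ and equals $\varepsilon_{j-1}$ elsewhere. Lemma 2 applies to $U_j$, and

$$W_j=U_j\quad\text{on }\{|x|\le r_{j-1}/2\}. \tag{14}$$

At stage $j$ we make three choices, in this order.

(a) Choose a time $s_j\ge j$, later than all the times $t_{j-1}(\gamma)$ defined at the previous stage. For $j\ge2$ we also require the following, for the final potential and every $\gamma\ge\gamma_*$: a process with $|x|\ge r_{j-1}/2$ at a time $t\ge s_j$ stays forever in $\{|x|>r_{j-1}/3\}$ with probability at least $1/3$.

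This is possible whatever the later choices are. On neck $j-1$ the function $\kappa$ is constant, so the drift of $|x|$ is nonnegative. Thus the inner end of the neck is reached before the outer end with probability at most $1/2$. On $[3r_{j-1}/5,2r_{j-1}/3]$ the drift exceeds a positive constant already fixed by $\eta_{j-1}$. This interval cannot be crossed inwards once the oscillations of $Z$ over unit time intervals are small enough. With probability at least $5/6$ they are that small at all times after a sufficiently large $s_j$.

(b) Apply Lemma 2 to $U_j,\Gamma_j,s_j,\delta_j$, and take $\varepsilon_j$ small enough for Lemma 3 as well. Denote the resulting time $t^+$ by $t_j=t_j(\gamma)$, which we may assume exceeds $s_j$, and the two sets by $A_j^{\rm in}$ and $A_j^{\rm out}$.

(c) Choose $\eta_j>0$.

In (b) and (c), each new term is taken with $C^j$ norm at most $2^{-j}$, so that $V$ is smooth. The terms chosen after $\varepsilon_j$ are also taken so small that, for $\gamma\in\Gamma_j$ and any start, the path laws for $V$ and $W_j$ up to time $t_j$ differ by at most $\delta_j$ on every event. Girsanov's theorem allows this, and it puts only finitely many conditions on each term.

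*Step 3: minima and gradient flow.* A point with $\kappa\zeta>0$ is not a local minimum, since $\zeta$ can be decreased. At a zero of the nonnegative function $\kappa\zeta$ its gradient vanishes. Since $\phi'<0$ on $(0,\pi)$ and $\kappa(\pi)>0$,

$$\{\nabla V=0,\ \kappa\zeta=0\}=\{x=0\}\cup\{(\pi,0)\}. \tag{15}$$

No point $(0,y)$ is a local minimum, because $V(r_j,y)<V(0,y)$ and $r_j\to0$. So $(\pi,0)$ is the only local minimum.

A critical point with all $|y_i|<\pi$ has $\kappa\zeta=0$, and the gradient flow cannot cross a neck inwards. By Lemma 4 and (15), the flow converges to $(\pi,0)$ whenever it starts with $x\ne0$ and all $|y_i|<\pi$.

*Step 4: exponents in $\Sigma$.* Let $\gamma\in\Gamma_{j-1}\setminus R_j'$ and start in $A^{\rm in}_{j-1}$ at time $t_{j-1}$. The potential $W_j$ has no slope on the inner flank of gate $j-1$. By Lemma 3, its process stays in $\{|x|<r_{j-1}/3\}$ with probability at least $1-\delta_{j-1}$. By (14) it then coincides with the process for $U_j$ driven by the same noise. By Lemma 2 and (13), the latter lies in $A_j^{\rm in}$ at time $t_j$ with probability at least $1-2\delta_j$.

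Thus, with probability at least $1-5\delta_j$, the process for $V$ stays in $\{|x|<r_{j-1}/3\}$ until $t_j$ and is then in $A_j^{\rm in}$.

For $\gamma\in\Sigma$ this applies to all $j$ beyond some $j_0$, and $P(X_{t_{j_0}}\in A^{\rm in}_{j_0})>0$. So $x_t\to0$ with positive probability, and on this event $V(X_t)\to\phi(0)-\phi(\pi)>0$.

If $\Sigma$ is compact, it lies in $\Gamma_1$ and meets no $R_j'$. We may then take $j_0=1$, and Lemma 2 gives $P(X_{t_1}\in A_1^{\rm in})\ge1-3\delta_1$ from any start. The total error is at most $\delta$, as claimed in (iii).

*Step 5: exponents in $(\gamma_*,1)\setminus\Sigma$.* Let $S=\{\liminf|x_t|>0\}$. Suppose $\gamma\in R_j$ with $j\ge2$, and start anywhere at time $s_j$. By Lemma 2, (13) and (14), with probability at least $1-3\delta_j$ the process for $V$ either visits $\{|x|\ge r_{j-1}/2\}$ by time $t_j$, or lies in $A_j^{\rm out}$ at time $t_j$.

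In the first case $S$ has conditional probability at least $1/3$, by (a). In the second it has conditional probability at least $1-\delta_j$, by Lemma 3 applied to $V$ itself, since $\phi'\kappa'\ge0$ on outer flanks. Hence the probability of $S$, given the past up to $s_j$, is at least $1/4$ for infinitely many $j$. Lévy's zero-one law gives $P(S)=1$.

Since $\int^\infty D<\infty$ and $\int^\infty T=\infty$, there are times tending to infinity along which $D/T\to0$. Expanding the square in $D$ gives $E|\nabla V(X_t)|^2\le D+2T\|\Delta V\|_\infty$. Together with (9), this shows that every limit law along these times is carried by the set (15). It gives no mass to $\{x=0\}$, because $P(S)=1$. So (4) holds and $\gamma$ is convergent.

*Step 6: exponents above $1$.* For large $j$, define $s<s'$ by $\int_s^\infty2T=r_j^2$ and $\int_{s'}^\infty2T=r_j^2/2$. Then $s'$ is at most a fixed power of $1/r_j$. All derivatives of $\phi$ and $\kappa$ vanish at $0$, so the drift moves $x$ by less than $r_j$ during $[s,s']$ as long as $|x|\le r_j$.

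With probability bounded below independently of $j$, the first coordinate of $Z_{s'}-Z_s$ exceeds $3r_j$, and this forces a visit to $\{|x|\ge r_j\}$. After the first such visit, again with probability bounded below, that coordinate of $Z$ oscillates by less than $r_j/3$ for all remaining time. Neck $j$ is then never crossed inwards. As before $P(S)=1$, and Lemma 4 and (15) give $X_t\to(\pi,0)$ almost surely.

Exponents below $\gamma_*$ are covered by (i), so the proof is complete. □

## 5 An Analytic Example and Comparison with Jump Algorithms

The functions just constructed are infinitely flat along a hypersurface. Such flatness is not needed for slower cooling to be harmful. Put $\xi=2(1-\cos x)$ and $\varrho=\xi+\zeta$. For integers $n\ge2$ and $k>n+1$ consider the trigonometric polynomial

$$V=\varrho^n\zeta-\xi^k+4^k. \tag{16}$$

With $\bar s=n(d-1)+1$, define $\gamma_0<\gamma_1$ by

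$$\frac1{\gamma_0}=1+\frac{\bar s-2}{2n+2}-\frac{\bar s}{2k},\qquad\gamma_1=1+\frac1n .$$

**THEOREM 3.** The only local minimum of (16) is $(\pi,0)$, and it attracts the gradient flow from almost every point. Every $\gamma<\gamma_*$ and every $\gamma>\gamma_1$ is convergent. For $\gamma_0<\gamma<\gamma_1$, the process converges with positive probability to the origin, which is an isolated critical point and not a local minimum.

*Proof.* Away from the origin $V_\zeta=\varrho^n+n\varrho^{n-1}\zeta>0$, and $V=4^k-\xi^k$ when $y=0$. So $(\pi,0)$ is the only local minimum, and the only other critical point with all $|y_i|<\pi$ is the origin. Theorem 1 covers $\gamma<\gamma_*$.

*Trapping.* Let $\gamma_0<\gamma<\gamma_1$. Put $r=\sqrt\varrho$, $w=\zeta/\varrho$ and $m=2n+2$. For $2<s<\bar s$ we can choose $A$ with

$$\frac{s(s+d-2)}{2(d-1)}<A<\frac{ms}4 .$$

The function $f=r^se^{-Aw}$ is $C^2$. In the coordinates $2\sin(x/2)$, $2\sin(y_i/2)$, the number $r$ is the Euclidean radius and $w$ is the squared sine of the angle with the first axis. Computing in polar form near the origin,

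$$\Delta f=r^{s-2}e^{-Aw}\big(s(s+d-2)-2(d-1)A+O(w+r^2)\big),$$
$$\nabla(r^mw)\cdot\nabla f=r^{m+s-2}e^{-Aw}\,w\big(ms-4A(1-w)+O(r^2)\big).$$

For small $r$ this gives $L_\tau f\le r^{s-2}\big(-c\tau+w(C\tau-cr^m)+Cr^{2k}\big)$. The middle term is positive only for $r^m\le C\tau/c$. Hence, with $a=1+(s-2)/m$,

$$L_\tau f\le C\tau^a-r^{s-2}(c\tau-Cr^{2k}).$$

Let $\beta>\max(\gamma/2k,(\gamma-1)/2)$. On $\{r\le t^{-\beta}\}$ both $r^{2k}$ and $r^2/t$ are $o(T(t))$, so for large $t$

$$(\partial_t+L_{T(t)})(t^{\beta s}f)\le Ct^{\beta s-\gamma a}. \tag{17}$$

We can arrange that $\gamma a-\beta s>1$. At $\beta=\gamma/2k$ this holds for $s$ near $\bar s$, because $\gamma>\gamma_0$. At $\beta=(\gamma-1)/2$ we have $\gamma a-\beta s-1=(s-2)(\gamma/m-(\gamma-1)/2)$, which is positive because $\gamma<\gamma_1$.

The right side of (17) is then integrable, while $t^{\beta s}f\ge e^{-A}$ on $r=t^{-\beta}$. By optional stopping, a process close enough to the origin at a large time satisfies $r<t^{-\beta}$ forever with probability at least $1/2$. Positivity of the density proves the last assertion of the theorem.

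*Gradient flow.* By Lemma 4, the remaining assertions follow once convergence to the origin is excluded. Along the flow, in a small neighbourhood $O$ of the origin,

$$\dot\xi\ge-4n\varrho^{n-1}\zeta\,\xi,\qquad\dot\zeta\le-(4-\zeta)V_\zeta\,\zeta .$$

Put $J=\log(\xi/\varrho)$ and $H=\log\xi+2nJ\le\log\xi$. For $x\ne0$ we obtain in $O$

$$\dot J\ge2\varrho^{n-1}\zeta\ge0,\qquad\dot H\ge0,\qquad\dot\varrho/\varrho\ge-C\varrho^n. \tag{18}$$

Thus no trajectory with $x\neq0$ converges to the origin.

*Fast cooling.* Let $\gamma>\gamma_1$ and $e_t=t^{1-\gamma}$, which is $o(t^{-1/n})$. We first show that, almost surely on $\{X_t\to0\}$,

$$\zeta_t\le2t^{-1/n}\ \text{ for large }t,\qquad\limsup\xi_t/e_t=\infty. \tag{19}$$

Let $\hat y_t$ be $y_t$ plus the $y$-part of $Z_\infty-Z_t$. This correction is almost surely $o(t^{-1/2n})$. The path $\hat y$ is differentiable, and for large $t$ it satisfies $\frac d{dt}|\hat y|\le-|\hat y|^{2n+1}$ whenever $|\hat y|\ge t^{-1/2n}$. So eventually $|\hat y_t|\le t^{-1/2n}$, which gives the first claim.

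If $\xi_t=O(e_t)$, then $\varrho_t^n=O(1/t)$ and the drift of $x$ is $O(\sqrt{e_t}/t)$. The first coordinate of $Z_{2t}-Z_t$ is then $O(\sqrt{e_t})$. This has probability zero, since for dyadic $t$ these are independent Gaussian variables with variances of order $e_t$. So (19) holds.

Now fix a large $M$, and then a time $t_0$ beyond which $M^2e_t\le t^{-1/n}$. Start in $O$ at a time $t\ge t_0$ with $\zeta_t\le2t^{-1/n}$ and $\xi_t\ge M^2e_t$. Stop at the first time $t'$ at which the process leaves $O$ or

$$\xi_{t'}=Me_t\,(t/t')^{1/n}. \tag{20}$$

Each $g\in\{J,H,\log\varrho\}$ satisfies $|\nabla g|^2+|\Delta g|\le C/\xi$. In Itô's formula for $g$, the quadratic variation and the integrated Laplacian term up to stopping are therefore at most

$$\frac C{Me_t}\int_t^\infty T(t')(t'/t)^{1/n}dt'\le\frac{C'}M,$$

where we used $\gamma>1+1/n$. With probability $1-O(1/M)$, the martingale and Laplacian terms together stay below one in absolute value for all three functions.

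On that event (18) gives $J_{t'}\ge J_t-1$, $H_{t'}\ge H_t-1$ and $\varrho_{t'}^{-n}\le C(\varrho_t^{-n}+t')$ up to stopping. Hence

$$\xi_{t'}\ge c\,\frac{\xi_t}{\varrho_t}\min(\varrho_t,t'^{-1/n})\ge\frac c3\min(\xi_t,t^{-1/n})(t/t')^{1/n}\ge\frac c3M^2e_t\,(t/t')^{1/n}.$$

For large $M$ this rules out (20). So $\xi\ge e^{H_t-1}$ as long as the process remains in $O$.

By (19) and the strong Markov property, the probability of converging to the origin while staying in $O$ after $t_0$ is $O(1/M)$. Let $t_0\to\infty$ and then $M\to\infty$. □

For $d=2$, $n=3$ and $k=10$ the trapping interval is $(20/21,4/3)$. On the function $(\xi+\zeta)^3\zeta-\xi^{10}$, therefore, the schedules $(1+t)^{-1/2}$ and $(1+t)^{-2}$ are convergent and $(1+t)^{-1}$ is not. As $n\to\infty$ and $k/n\to\infty$ we have $\gamma_0\to\gamma_*$, so the exponent in Theorem 1 cannot be lowered even for trigonometric polynomials.

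None of this can happen for annealing by jumps, even if the jumps are local. Let $V$ be continuous with all local minima global, and consider the Metropolis process which proposes at rate one a uniform point in a ball of any fixed radius. Let $G(z)$ be the average of $(V(z)-V(z'))^+$ over the proposals $z'$ from $z$. This function is continuous and positive off $\Lambda$, so $G\ge c_\delta(V-\delta)$ for each $\delta>0$ and some $c_\delta>0$. Since $le^{-l/\tau}\le\tau$ for $l\ge0$,

$$\frac d{dt}EV(X_t)\le T(t)-c_\delta\big(EV(X_t)-\delta\big).$$

Gronwall's inequality, used as in [8], gives convergence for every schedule tending to zero. The advantage of jumps over diffusion found in [8] thus persists when the landscape has no barriers and the proposals are not global.
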